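\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb R}
\def\T{^{\rm T}}
\def\one{\mathbf 1}
\def\eps{\epsilon}
\def\err{\mathrm{err}}
\def\vol{\mathrm{vol}}

\title{\bf How many error moments does a subgroup classifier need? Change-plane regression with general grouping variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the distribution of $r$ grouping variables determines the number of error moments needed to learn a change plane from $n$ observations. The classifier minimizes the quadratic loss, or a Huber loss with diverging robustification parameter, with smoothing bandwidth $O(r/n)$. We assume independent errors, bounded regressors of fixed dimension, a margin condition, and a bounded conditional density for one grouping variable. The other grouping variables need only be integrable. Finite variance then gives misclassification probability $O_\P(r/n)$ whenever $r=o(n)$, with no logarithmic factor. For a categorical grouping variable, finite variance is also necessary. For errors with tail index $a\in(1,2)$, we determine the rate for every design, up to a power of $\log r$, in terms of the mean volumes of random projections of a convex body. Each sequence of designs therefore has a critical moment. It lies in $[3/2,2]$, and every value in this interval occurs. The lower bounds require the density to be continuous and positive at the plane, and take $n\to\infty$ before $r\to\infty$.
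\end{abstract}

\noindent{\it Keywords:} Change plane; Heavy tails; Huber loss; Maximal inequality; Poisson hyperplanes.

\section{Introduction}

A subgroup analysis often has many candidate variables for defining the subgroups. Some are continuous measurements, and others are factors with many levels, such as the treatment centre. Each additional variable makes it easier to tilt the fitted boundary so that an outlying response changes group. The effect of heavy tails should therefore depend on the kind of grouping variables used as well as on their number.

Consider $n$ independent observations from the change-plane model
\begin{equation}\label{model}
y=X\T\alpha^*+Z\T\beta^*\one(U_1+W\T\eta^*\ge0)+\eps .
\end{equation}
In the terminology of \citet{Liu}, $X\in\R^p$ is the baseline variable, $Z\in\R^q$ is the grouping difference variable, and $U=(U_1,W)\in\R\times\R^r$ is the grouping variable. We call the law of $W$ the {\it design}. The subgroup classifier $g_\eta=\one(U_1+W\T\eta\ge0)$ is assessed by
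\[
\err(\eta)=\P(g_\eta\ne g_{\eta^*}).
\]

\citet{Liu} learn $g_{\eta^*}$ with a smoothed Huber loss, whose robustification parameter diverges so that skewed errors cause no asymptotic bias. They assume finite error variance and a sub-Gaussian design. We ask how these two assumptions are related: {\it for a given design, how many error moments does this classifier need in order to attain the rate $r/n$?}

\subsection{Subgroup-classifier learning with heavy tails}

For fixed $r$, smoothed least squares was studied by \citet{Seo}, and \citet{Kang} derived the limit law of unsmoothed estimators at rate $1/n$. The closest work in growing dimension is that of \citet{MBR}. For a two-level model with symmetric errors, they obtained the rate $(r/n)\log(n/r)$ with a fixed Huber parameter. For least squares they obtained a slower bound that depends on the error tail. They do not use the density bound imposed below. The bound of \citet{Liu} for $\eta$ is nonasymptotic. Its leading term has order $(hr/n)^{1/2}$, for bandwidths $h\gg(r/n)^{1/2}$.

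General upper bounds for least squares under heavy tails were given by \citet{HW} and \citet{KP}. For bounded losses, \citet{GK} replaced $\log(n/r)$ by the logarithm of Alexander's capacity. Rates without logarithms are known for halfspaces under log-concave distributions and for minimizers over nets; see \citet{BL} and \citet{Zh}.

\subsection{Main contributions}

All results use the regularity conditions of Section~\ref{sec:prop}. These include independent errors, a bounded conditional density for $U_1$, and a margin condition. They place no tail condition on $W$ beyond integrability.

First, with bandwidth $O(r/n)$, finite variance gives the rate $r/n$ for every design (Theorem~\ref{thm1}). The proof rests on a maximal inequality for halfspaces that uses two moments of the multipliers and has no logarithmic term (Lemma~\ref{lem1}).

Second, we introduce a sequence $\Delta_1,\dots,\Delta_r$ of mean volumes attached to the design. For errors with tail index $a\in(1,2)$, the rate is
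\[
\frac1n\max\Big\{r,\ \max_{1\le k\le r}k\,\Delta_k^{1/(a-1)}\Big\},
\]
up to a power of $\log r$ (Theorems~\ref{thm2} and \ref{thm3}). The upper bound holds whenever $r=o(n)$. The lower bound holds for each design separately, when $n$ is sufficiently large relative to $r$.

Third, this formula identifies the critical moment of any sequence of designs. Its possible values are exactly those in $[3/2,2]$. The first volume $\Delta_1$, which plays the role of Alexander's capacity, does not determine it through its growth exponent.

\subsection{Notation and organization of paper}

Write $\theta=(\alpha,\beta)$ and $V=U_1+W\T\eta^*$. The Euclidean norm is $|\cdot|$, the $\ell_s$ norm is $|\cdot|_s$, and
\[
\|\delta\|=\E|W\T\delta|,\qquad D(\delta)=|\one(V+W\T\delta\ge0)-\one(V\ge0)| .
\]
Thus $\err(\eta^*+\delta)=\E D(\delta)$. A subscript $i$ refers to the $i$th observation. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $r$. A {\it factor design} is one in which $W$ takes the values $e_1,\dots,e_r$, the standard basis vectors, each with positive probability.

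Section~\ref{sec:upper} gives the upper bounds, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:ex} examples. Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Subgroup-classifier learning}\label{sec:upper}

\subsection{Estimation}

For $\tau\in(0,\infty]$, let $\psi_\tau(u)=\mathrm{sgn}(u)\min(|u|,\tau)$ and let $L_\tau(u)=\int_0^u\psi_\tau(t)\,dt$ be the Huber loss. For a distribution function $K$, put $K_h(u)=K(u/h)$ if $h>0$, and $K_0(u)=\one(u\ge0)$. We study any measurable global minimizer
\begin{equation}\label{est}
(\hat\theta,\hat\eta)\in\mathop{\rm argmin}_{\Theta_\theta\times\Theta_\eta}\ \sum_{i=1}^nL_\tau\big(y_i-X_i\T\alpha-Z_i\T\beta K_h(U_{1i}+W_i\T\eta)\big).
\end{equation}
This is the estimator of \citet{Liu}, with the endpoints $\tau=\infty$ and $h=0$ included. In particular, the condition $\tau\to\infty$ below covers least squares.

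\subsection{Rates of convergence}\label{sec:prop}

For each $r$, a law of $(X,Z,U)$, a parameter $\eta^*$ and a set $\Theta_\eta$ are given. The positive constants $c_0,C_0,\kappa$ below are the same for all $r$.

\begin{enumerate}[({A}1)]
\item The dimensions $p,q$, the compact set $\Theta_\theta$ and $\theta^*\in\Theta_\theta$ are fixed, and $\beta^*\ne0$. Also $|X|,|Z|\le C_0$, and the eigenvalues of $\E(XX\T\mid U)$ and $\E(ZZ\T\mid U)$ are at least $c_0$.
\item The error is independent of $(X,Z,U)$ and has a fixed law with mean zero.
\item $\E|W|<\infty$ and $\|\cdot\|$ is a norm. Given $(X,Z,W)$, the variable $V$ has a density $f(\cdot\mid X,Z,W)\le\kappa$.
\item The set $\Theta_\eta$ is compact and contains $\eta^*$. Every $\eta\in\Theta_\eta$ satisfies $\err(\eta)\ge c_0\|\eta-\eta^*\|$ and $\P(g_\eta=g_{\eta^*}=j)\ge c_0$ for $j=0,1$.
\item $K$ is continuous, $K(-t)=1-K(t)$, and $\int_0^\infty K(-t)\,dt<\infty$.
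\end{enumerate}

\begin{remark}\label{rem}
By (A3) and (A4), $\err(\eta)\asymp\|\eta-\eta^*\|$ on $\Theta_\eta$. These conditions exclude no integrable design that spans $\R^r$. Indeed, if $V$ is standard normal and independent of $(X,Z,W)$, dominated convergence gives (A4), with an absolute constant, on a neighbourhood of $\eta^*$. The neighbourhood may be taken to be the unit Euclidean ball for a standard Gaussian design, and the unit cube for a factor design. Assumption (A1) requires the regressors to remain nondegenerate given $U$.
\end{remark}

\begin{thm}\label{thm1}
Suppose that (A1)--(A5) hold, $r=o(n)$ and $h\to0$. If $\E\eps^2<\infty$ and $\tau\to\infty$, then
\[
\err(\hat\eta)=O_\P(r/n+h).
\]
The same bound holds without finite variance if $\eps$ is symmetric and $\tau<\infty$ is a constant with $\P(|\eps|<\tau)>0$.
\end{thm}

The order $r/n$ is the usual lower limit. A $\|\cdot\|$-ball of radius $\rho$ contains $2^r$ points at mutual distance at least $\rho/2$. With Gaussian errors, the corresponding samples have Kullback--Leibler divergences at most $Cn\rho$. Fano's inequality thus gives a minimax lower bound of order $r/n$ for large $r$, provided that $\Theta_\eta$ contains a ball of that radius.

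When the variance is infinite and $\tau$ diverges, the design enters through the following quantities.

\begin{defi}
For $1\le k\le r$ and $1<a\le2$, let
\[
\Delta_k=\Big[\E\,\vol_k\big\{(W_1\T\delta,\dots,W_k\T\delta):\|\delta\|\le1\big\}\Big]^{1/k},\qquad
N_a=\max\Big\{r,\ \max_{k\le r}k\Delta_k^{1/(a-1)}\Big\}.
\]
\end{defi}

These numbers are finite and are unchanged by invertible linear maps of $W$.

\begin{prop}\label{prop1}
Every design satisfies $\Delta_1\ge2\sqrt r$ and $N_2\le Cr$, where $C$ is absolute.
\end{prop}

\begin{thm}\label{thm2}
Suppose that (A1)--(A5) hold, $r=o(n)$, $h\to0$ and $\tau\to\infty$. Fix $a\in(1,2)$.
\begin{enumerate}[(i)]
\item If $\int_0^\infty\P(|\eps|>t)^{1/a}dt<\infty$, then $\err(\hat\eta)=O_\P(N_a/n+h)$.
\item If $\P(|\eps|>t)=O(t^{-a})$, then $\err(\hat\eta)=O_\P\big(N_a\{\log(2r)\}^{a/(a-1)}/n+h\big)$.
\end{enumerate}
\end{thm}

The form of $N_a$ has an informal explanation. Errors of size $t$ have frequency $t^{-a}$. A plane at distance $R/n$ from the true one can move $k$ of them to the other group once $Rt^{-a}\Delta_k$ is of order $k$. This lowers the loss by about $kt$, while the other misclassified observations raise it by about $R$. The two effects balance at $R=k\Delta_k^{1/(a-1)}$.

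\section{Lower bounds and the critical moment}\label{sec:lower}

One further assumption is needed. It also holds in the setting of Remark~\ref{rem}.

\begin{enumerate}
\item[(A6)] The point $\eta^*$ is interior to $\Theta_\eta$. The density $f(\cdot\mid X,Z,W)$ is continuous at zero, and $f(0\mid X,Z,W)\ge c_0$.
\end{enumerate}

\begin{thm}\label{thm3}
Suppose that (A1)--(A6) hold, that $h\le Cr/n$, and that $\tau\to\infty$ as $n\to\infty$ for each $r$. Let $R_r\ge r$. Then
\[
\lim_{r\to\infty}\ \limsup_{n\to\infty}\ \P\{\err(\hat\eta)\le R_r/n\}=0
\]
in each of the following cases:
\begin{enumerate}[(i)]
\item $\P(|\eps|>t)\asymp t^{-a}$ as $t\to\infty$ for some $a\in(1,2)$, and $R_r=o(N_a)$;
\item the designs are factor designs, $\E\eps^2=\infty$, and $R_r=O(r)$;
\item $\E|\eps|^{3/2}=\infty$ and $R_r=O(r)$.
\end{enumerate}
The statement also holds when $r$ is restricted to a subsequence.
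\end{thm}

Part (i) matches Theorem~\ref{thm2} up to the logarithm. Part (ii) shows that, for diverging $\tau$, no error law of infinite variance can be admitted in Theorem~\ref{thm1}. Part (iii) gives a moment requirement that no choice of design removes.

\begin{cor}\label{cor}
Suppose that (A1)--(A6) hold, $\tau\to\infty$ and $h\le Cr/n$. The number
\[
a^*=\inf\{a\in(1,2]:N_a=O(r)\text{ as }r\to\infty\}
\]
lies in $[3/2,2]$. If $\E|\eps|^a<\infty$ for some $a>a^*$, then $\err(\hat\eta)=O_\P(r/n)$ whenever $r=o(n)$. If $\P(|\eps|>t)\asymp t^{-a}$ with $1<a<a^*$, then $(n/r)\err(\hat\eta)\to\infty$ in probability along some sequence with $r=o(n)$.
\end{cor}

\section{Examples}\label{sec:ex}

\begin{prop}\label{prop2}
Fix $a\in(1,2)$.
\begin{enumerate}[(i)]
\item For factor designs, $N_a\asymp r^{1/(a-1)}$ and $a^*=2$.
\item Let $W$ consist of $r-m$ independent standard normal coordinates and an independent factor with $m\le r/2$ levels. Then
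\[
N_a\asymp\max\{r,\ r^{1/(2a-2)},\ m^{1/(a-1)}\}.
\]
If $m\asymp r^\nu$ with $0\le\nu\le1$, then $a^*=\max(3/2,1+\nu)$.
\item Let $d=\lfloor r/\log r\rfloor$. With probability $1/2$ let $W$ be standard normal, and otherwise let it be uniform on $\{rd^{-1/2}e_j:j\le r\}$. Then $\Delta_1=O(\sqrt{r\log r})$, but $a^*=2$.
\end{enumerate}
\end{prop}

In (ii), a factor raises the critical moment once its number of levels grows polynomially faster than $\sqrt r$. In (iii), $\Delta_1$ is almost as small as Proposition~\ref{prop1} permits, yet the critical moment is as large as possible. The intermediate values of $k$ therefore cannot be dropped from the definition of $N_a$.

\section{Conclusion}\label{sec:con}

Under the stated conditions, finite variance is the weakest assumption on the errors that gives the rate $r/n$ for all designs when $\tau$ diverges. For heavier tails, the rate is governed by the volumes $\Delta_k$.

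The results concern global minimizers and rates in probability. They do not address computation or high-confidence deviations. The term $h$ in the upper bounds is not claimed to be sharp. It remains open to close the logarithmic gap between Theorems~\ref{thm2}(ii) and \ref{thm3}(i), and to find how large $n$ must be for the lower bounds to hold.

\appendix

\section{A maximal inequality with two moments}

The next lemma is a multivariate analogue of the bound of \citet{King} for the maximum of a random walk. Its proof uses a random linear perturbation, an idea from online learning \citep{KV,SN}. Here the perturbation is drawn from the dual ball of $\|\cdot\|$, which makes its cost the same for all designs. Volume arguments for such bodies are used for other purposes by \citet{BRR} and \citet{RR}.

\begin{lem}\label{lem1}
Let $(V_i,W_i,\xi_i,\bar\xi_i)$ be i.i.d., with $W$ as in (A3) and the density of $V$ given $W$ at most $\kappa$. Suppose that $|\xi|\le\bar\xi$, that $\bar\xi$ is independent of $(V,W)$, and that $m_j=\E\bar\xi^j\in(0,\infty)$ for $j=1,2$. For every $\lambda>0$,
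\[
\E\sup_{\delta\in\R^r}\Big[\sum_{i=1}^n\{\xi_iD_i(\delta)-\E\xi D(\delta)\}-\lambda\kappa n\|\delta\|\Big]
\le\frac{32\,r\,m_2}{\lambda}\max\Big\{1,\frac{8m_1}\lambda\Big\}.
\]
\end{lem}

\begin{proof}
Almost surely, any hyperplanes $\{\delta:V_i+W_i\T\delta=0\}$ with a common point have linearly independent normals. Each $\delta$ is then a limit of rational points with the same values of $D_1,\dots,D_n$. By continuity of the other terms and monotone convergence, it suffices to take the supremum over a finite set $\mathcal T\ni0$.

{\it Step 1: the perturbation.} Let $\mathcal Z=\{z:z\T\delta\le\|\delta\|\text{ for all }\delta\}$, whose support function is $\|\cdot\|$. For $b>0$, let $\Xi=\Xi_1+\Xi_2$, where $\Xi_1,\Xi_2$ are uniform on $b\mathcal Z$ and independent of each other and of the data. For $w\ne0$, let $\ell_j(w)$ be the length of $\{x:\Xi_j+xw\in b\mathcal Z\}$. Fubini's theorem and Cauchy's projection formula give
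\[
\E\frac1{\ell_j(w)}=\frac{|w|\,\vol_{r-1}(\mathrm{proj}_{w^\perp}\mathcal Z)}{b\,\vol_r(\mathcal Z)}
=\frac1{2b\,\vol_r(\mathcal Z)}\int_{\partial\mathcal Z}|w\T\mathbf n|\,dS,
\]
where $\mathbf n$ is the outer unit normal. At $z\in\partial\mathcal Z$ we have $\E|W\T\mathbf n|=\|\mathbf n\|=z\T\mathbf n$. With the convention $1/\ell_j(0)=0$, the divergence theorem yields
\begin{equation}\label{chord}
\E\{1/\ell_j(W)\}=r/(2b).
\end{equation}

{\it Step 2: stability.} Fix $F:\mathcal T\to\R$. Let $\Psi(F)=\max_{\mathcal T}\{F(\delta)+\Xi\T\delta\}$, and let $\delta_F$ be the almost surely unique maximizer. Let $I(w,s)$ be the smallest interval containing $w\T\delta$ for all $\delta\in\mathcal T$ with $F(\delta)+\Xi\T\delta\ge\Psi(F)-s$. We claim that, for $0<\gamma\le1/2$,
\begin{equation}\label{stab}
\E|I(W,s)|\le8\gamma\,\E\|\delta_F\|+\frac{4rs}{b\gamma}.
\end{equation}

Fix $w\ne0$ and condition on the projections of $\Xi_1,\Xi_2$ onto $w^\perp$. Then $\Xi=\Xi_0+xw$, where $\Xi_0$ is fixed, $x=x_1+x_2$, and the $x_j$ are independent and uniform on $[0,\ell_j]$. The density $\varphi$ of $x$ is concave on $[0,\ell]$, where $\ell=\ell_1+\ell_2$. As a function of $x$, the value $\Psi(F)$ is a convex function $\phi$, and $\phi'(x)=w\T\delta_F$ almost everywhere.

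Put $t=t(x)=\gamma x(\ell-x)/\ell$. Any $\delta$ counted in $I(w,s)$ satisfies $\phi(x\pm t)\ge\phi(x)-s\pm tw\T\delta$. By convexity,
\[
|I(w,s)|\le\phi'(x+t)-\phi'(x-t)+2s/t .
\]
The maps $x\mapsto x\pm t(x)$ are bijections of $[0,\ell]$ with derivatives in $[1-\gamma,1+\gamma]$. Since $t\le\gamma\min(x,\ell-x)$, concavity gives $\varphi(x\pm t)/\varphi(x)\in[1-\gamma,1+\gamma]$. The densities of $x\pm t$ therefore lie between $(1+\gamma)^{-2}\varphi$ and $(1-\gamma)^{-2}\varphi$. Hence, conditionally,
\[
\E\{\phi'(x+t)-\phi'(x-t)\}\le\frac{4\gamma}{(1-\gamma^2)^2}\E|\phi'(x)|\le8\gamma\,\E|w\T\delta_F| .
\]
Moreover, $1/t=\gamma^{-1}\{1/x+1/(\ell-x)\}$, and
\[
\E\frac1{\ell-x}=\E\frac1x\le\E\frac1{2\sqrt{x_1x_2}}=\frac2{\sqrt{\ell_1\ell_2}}\le\frac1{\ell_1}+\frac1{\ell_2}.
\]
Removing the conditioning, averaging over $w=W$ and using \eqref{chord} proves \eqref{stab}.

{\it Step 3: adding the observations.} Define
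\[
d(\delta)=\E\xi D(\delta)+8\gamma\kappa m_1\|\delta\|,\qquad
F_k(\delta)=\sum_{i\le k}\{\xi_iD_i(\delta)-d(\delta)\}-2b\|\delta\| .
\]
Then $\Psi(F_0)=0$. The function $F=F_{k-1}-d$ is independent of the $k$th observation, and
\[
\Psi(F)\le\Psi(F_{k-1})-d(\delta_F).
\]
Since $F_k=F+\xi_kD_k$, the maximizer $\delta_{F_k}$ is counted in $I(W_k,\bar\xi_k)$. So $D_k(\delta_{F_k})=D_k(\delta_F)$ unless $-V_k$ lies in this interval. Consequently,
\[
\Psi(F_k)\le\Psi(F)+\xi_kD_k(\delta_F)+\bar\xi_k\one\{-V_k\in I(W_k,\bar\xi_k)\}.
\]
By the density bound and \eqref{stab}, the last term has mean at most $8\gamma\kappa m_1\E\|\delta_F\|+4\kappa rm_2/(b\gamma)$. The terms involving $\delta_F$ cancel against $\E d(\delta_F)$. Summing over $k$ gives
\[
\E\Psi(F_n)\le4\kappa nrm_2/(b\gamma).
\]
Since $\E\Xi=0$, we have $\E\max_{\mathcal T}F_n\le\E\Psi(F_n)$. Take $b=\lambda\kappa n/4$ and $\gamma=\min\{1/2,\lambda/(16m_1)\}$, so that $8\gamma\kappa m_1n+2b\le\lambda\kappa n$.
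\end{proof}

\section{Volumes and proofs of the propositions}

Let $\Pi(t)=1+\sum_{k=1}^r(t\Delta_k)^k/k!$. This polynomial plays a role similar to that of the Wills functional in \citet{Mo}. The definition of $N_a$ gives $\Delta_k^k\le(N_a^k/k!)^{a-1}$. With $x=t^{1/a}N_a^{1-1/a}$, it follows that
\begin{equation}\label{wills}
\Pi(t)\le\sum_{k\ge0}(x^k/k!)^a\le\exp\big(a\,t^{1/a}N_a^{1-1/a}\big).
\end{equation}

\begin{lem}\label{lem2}
Let $(V_i,W_i)$ be as in Lemma~\ref{lem1}, and let $B_i$ be i.i.d.\ Bernoulli$(\pi)$ variables independent of them. For $1<a\le2$, $\rho>0$ and an absolute constant $C$,
\[
\E\sup_{\|\delta\|\le\rho}\Big[\sum_{i=1}^nB_iD_i(\delta)-2\kappa\pi n\|\delta\|\Big]\le C(\kappa\pi n\rho)^{1/a}N_a^{1-1/a}.
\]
\end{lem}

\begin{proof}
Let $l_1,\dots,l_m$ be affine functions on a convex set $\mathcal C$. The number of patterns $(\one(l_i\ge0))_{i\le m}$ on $\mathcal C$ is at most the number of index sets, including the empty one, whose functions have a common zero in $\mathcal C$. This follows by induction on $m$: a pattern of the first $m-1$ functions that extends in both ways also occurs on $\mathcal C\cap\{l_m=0\}$.

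Add an independent primed sample. Let $\mathcal P$ be the number of patterns of $(B_iD_i(\delta),B_i'D_i'(\delta))_{i\le n}$ for $\|\delta\|\le\rho$. Any $k$ given hyperplanes have a common point in this ball with probability at most $(\kappa\rho\Delta_k)^k$, and with probability zero if $k>r$. Hence $\E\mathcal P\le\Pi(2\kappa\pi n\rho)$.

We now symmetrize as in \citet{VC}. Since $\E BD(\delta)\le\kappa\pi\|\delta\|$, the left side of the lemma is at most $\E\sup_\delta\sum_i\{B_iD_i(\delta)-2B_i'D_i'(\delta)\}$. Swap each observation with its primed copy independently with probability $1/2$. For a fixed pattern, the resulting sum $S$ satisfies $\E(3/2)^S\le1$, because $(3/2+4/9)/2<1$. The expected supremum is thus at most $\log\E\mathcal P/\log(3/2)$. Apply \eqref{wills}.
\end{proof}

The converse combines a second-moment bound with concentration, a device used by \citet{Fr}. We need the following inequality of \citet{BLM}. Consider a property of subsamples that is inherited by subsets. If $J$ is the largest size of a subsample of independent variables having this property, then
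\begin{equation}\label{blm}
\E e^{tJ}\le\exp\{(e^t-1)\E J\},\qquad t\ge0.
\end{equation}
For the Mecke formula and the Poincar\'e inequality for Poisson processes, see \citet{LP}. From now on, $\sigma_i=1-2\cdot\one(V_i\ge0)$.

\begin{lem}\label{lem3}
Consider a Poisson process on $(0,\infty)\times\R^r$ with intensity $dv\otimes(\P_W+\P_{-W})$. Let $G(\rho)=\max_{\|\delta\|\le\rho}\#\{(v,w):v\le w\T\delta\}$, and let $1<a\le2$.
\begin{enumerate}[(i)]
\item $\E G(\rho)\le C(\rho+\rho^{1/a}N_a^{1-1/a})$. If $\rho\le r$, then also $\E G(\rho)\le C\sqrt{r\rho}$.
\item If $N_a=k\Delta_k^{1/(a-1)}$, then $\E G(k/\Delta_k)\ge k/54$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take $V$ uniform on $[-n/2,n/2]$ and independent of $W$, so that $\kappa=1/n$. On each region $\{v\le t|w|\}$, the points $(v_i,w_i)=(|V_i|,\sigma_iW_i)$ converge in total variation to the Poisson process. Also, $v_i\le w_i\T\delta$ implies $D_i(2\delta)=1$. Apply Lemma~\ref{lem2} with $\pi=1$, or Lemma~\ref{lem1} with $\xi=\bar\xi=1$ and $\lambda=\sqrt{r/\rho}$, and then use Fatou's lemma.

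(ii) Put $\rho=k/\Delta_k$. Call a set of points concurrent if its hyperplanes $\{\delta:w\T\delta=v\}$ have a common point in $\{\|\delta\|\le\rho\}$. The same hyperplane process arises from the intensity $dv\otimes\P_W$ on $\R\times\R^r$. The expected number of concurrent $j$-sets is therefore $(\rho\Delta_j)^j/j!$ for $j\le r$, and zero for $j>r$.

Let $Y$ count the concurrent $k$-sets, so that $\E Y=k^k/k!\ge1$. A pair $(S,S')$ of such sets is determined by $S$, a subset of $S$, and the concurrent set $S'\setminus S$, which is disjoint from $S$. By the Mecke formula and \eqref{wills},
\[
\E Y^2\le2^k\,\E Y\,\Pi(\rho)\le2^ke^{ak}\,\E Y .
\]
Hence $\P(Y>0)\ge(\E Y)^2/\E Y^2\ge e^{-3k}$.

Let $J\le r$ be the largest size of a concurrent set. The hyperplanes meeting the ball have finite intensity, so \eqref{blm} applies by binomial approximation. With $t=4$ it gives $e^k\le\exp\{(e^4-1)\E J\}$. Finally, $G(\rho)\ge J$ and $e^4-1<54$.
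\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop1}]
By the theorem of \citet{Le}, an invertible linear map of $W$ makes $\E(WW\T/|W|)=r^{-1/2}I$, with $0/0=0$. Taking traces and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{lewis}
\E|W|=\sqrt r,\qquad\|\delta\|\le|\delta| .
\end{equation}
Thus $\Delta_1=2\E\sup_{\|\delta\|\le1}W\T\delta\ge2\sqrt r$. If $N_2=k\Delta_k>r$, then $k/\Delta_k<r$. Lemma~\ref{lem3} gives $k/54\le C\sqrt{rk/\Delta_k}$, which is $N_2\le Cr$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
(i) Dividing each coordinate by the probability of its level gives
\begin{equation}\label{factor}
\E|W|_\infty=r,\qquad\|\delta\|=|\delta|_1 .
\end{equation}
Thus $\Delta_1=2r$, while $\Delta_k\le Cr/k$ by Proposition~\ref{prop1}.

(ii) The lower bound follows from $\Delta_1\ge2\max(\sqrt r,m)$. For the upper bound, use one prime for the Gaussian block and two for the factor. The unit ball of the Gaussian block is Euclidean with radius $\sqrt{\pi/2}$. Hadamard's inequality gives $\Delta_k'\le C\sqrt{r/k}$, so $N_a'\le C\max\{r,r^{1/(2a-2)}\}$.

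Jensen's inequality gives $\|\delta''\|\le\|\delta\|$, and hence $\|\delta'\|\le2\|\delta\|$. If $v\le w\T\delta$, one of the two blocks contributes at least $v/2$. Therefore $G(\rho)\le G'(4\rho)+G''(4\rho)$. If $N_a=k\Delta_k^{1/(a-1)}$, Lemma~\ref{lem3} gives
\[
k\le Ck/\Delta_k+C(k/\Delta_k)^{1/a}(N_a'+N_a'')^{1-1/a}.
\]
So $N_a\le C(r+N_a'+N_a'')$, and (i) bounds $N_a''$.

(iii) Here $\|\delta\|=(2\pi)^{-1/2}|\delta|+|\delta|_1/(2\sqrt d)$, so $\Delta_1\le C\E|W|\le C\sqrt{r\log r}$. For large $r$, with probability at least $4^{-d}$, the vectors $W_1,\dots,W_d$ are multiples of distinct basis vectors. The unit ball contains the cube $[-d^{-1/2},d^{-1/2}]^d$ in those coordinates. Hence $\Delta_d\ge r/(2d)$, and $N_a\ge cr(\log r)^{(2-a)/(a-1)}$ for each $a<2$.
\end{proof}

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{app:up}

Put $\bar\xi=1+|\psi_\tau(\eps)|$. Let $N$ be $r$, $N_a$ or $N_a\{\log(2r)\}^{a/(a-1)}$, according to the assertion being proved. Fix any sequence $R$ with $R/(N+nh)\to\infty$, and let $\hat\delta=\hat\eta-\eta^*$. Since $\err(\hat\eta)\le\kappa\|\hat\delta\|$, it suffices to show that $n\|\hat\delta\|=o_\P(R)$.

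\medskip\noindent{\it Step 1: a uniform law.} If $\xi$ is a function of one observation with $|\xi|\le C\bar\xi$, then
\begin{equation}\label{ulln}
\sup_{\delta\in\R^r}\frac{|\sum_i\{\xi_iD_i(\delta)-\E\xi D(\delta)\}|}{R+n\|\delta\|}=o_\P(1).
\end{equation}
In Theorem~\ref{thm1}, $\E\bar\xi^2$ is bounded. So \eqref{ulln} follows from Lemma~\ref{lem1}, applied to $\pm\xi$ with $\lambda$ fixed and arbitrarily small.

In Theorem~\ref{thm2}, the same argument handles $\xi\one(\bar\xi\le M)$ for each fixed $M$. Given $\gamma\in(0,1/2)$, choose $M$ so that $\zeta=\bar\xi\one(\bar\xi>M)$ satisfies $2\kappa\E\zeta\le\gamma$ for all $\tau$. Put $R_j=2^jR$. Applying Lemma~\ref{lem2} to $B_i=\one(\zeta_i>t)$ and integrating over $t$ gives
\[
\E\Big[\frac1{R_j}\sup_{n\|\delta\|\le R_j}\sum_i\min(\zeta_i,R_j)D_i(\delta)-\gamma\Big]_+
\le C\Big(\frac{N_a}{R_j}\Big)^{1-1/a}\int_0^{R_j}\P(\zeta>t)^{1/a}dt .
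\]
In case (i), the integral is bounded. In case (ii), it is at most $C\log R_j\le C\log(2r)+C\log(R_j/N_a)$, because $N_a$ is polynomially bounded in $r$ by Proposition~\ref{prop1}. In both cases, the sum of the right side over $j\ge0$ tends to zero.

With probability tending to one, the truncated sums are therefore at most $2\gamma R_j<R_j$ for all $j$. On this event, no contributing term has been truncated. Hence $\sum_i\zeta_iD_i(\delta)\le4\gamma(R+n\|\delta\|)$ for all $\delta$. Also $\E\zeta D(\delta)\le\gamma\|\delta\|$. Since $\gamma$ is arbitrary, \eqref{ulln} follows.

\medskip\noindent{\it Step 2: consistency of $\hat\theta$.} Let $\Lambda(b)=\E\{L_\tau(\eps-b)-L_\tau(\eps)\}$. Uniformly for $b$ in any fixed bounded set,
\begin{equation}\label{curv}
\Lambda(b)\ge cb^2-o(1).
\end{equation}
For $\tau\to\infty$, this follows from $|\Lambda'(b)-b|\le\E(|\eps|+|b|-\tau)_+$. For symmetric errors and constant $\tau$, the function $\Lambda$ is convex and even, and $\Lambda''(b)=\P(|\eps-b|<\tau)\ge c$ almost everywhere near zero.

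Subtract $L_\tau(\eps_i)$ from each summand in \eqref{est}. The result is a $C(1+|\eps_i|)$-Lipschitz function of the fitted mean minus the true mean, and it vanishes at zero. The function $K_h(U_1+W\T\eta)$ is a mixture of indicators of halfspaces in $\R^{r+1}$. By symmetrization, contraction and the Vapnik--Chervonenkis bound, the terms with $|\eps_i|\le M$ contribute at most $C(1+M)\sqrt{r/n}$ to the expected uniform deviation of the average. The other terms contribute at most $C\E\{(1+|\eps|)\one(|\eps|>M)\}$. A uniform law of large numbers follows.

Replacing $K_h$ by $K_0$ changes the expected loss by $O(h)$. Thus \eqref{curv} shows that
\[
\E\{X\T(\alpha-\alpha^*)+Z\T\beta g_\eta-Z\T\beta^*g_{\eta^*}\}^2,
\]
evaluated at $(\hat\theta,\hat\eta)$, is $o_\P(1)$. Restrict this expectation first to $\{g_\eta=g_{\eta^*}=0\}$ and then to $\{g_\eta=g_{\eta^*}=1\}$. By (A1) and (A4), $\hat\alpha\to\alpha^*$ and then $\hat\beta\to\beta^*$ in probability. This step uses only the first moment of $\eps$.

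\medskip\noindent{\it Step 3: the gain from moving the plane.} Define
\begin{gather*}
u_i(\delta)=|K_h(V_i+W_i\T\delta)-\one(V_i\ge0)|,\qquad
\eps_i(\theta)=y_i-X_i\T\alpha-Z_i\T\beta\one(V_i\ge0),\\
\Gamma_i(\theta,u)=L_\tau(\eps_i(\theta))-L_\tau(\eps_i(\theta)-u\sigma_iZ_i\T\beta),\qquad
\xi_i=\Gamma_i(\theta^*,1).
\end{gather*}
Then $\hat\delta$ maximizes $H(\delta)=\sum_i\Gamma_i(\hat\theta,u_i(\delta))$ over $\Theta_\eta-\eta^*$. Write $\Gamma_i$ as an integral of $\psi_\tau$, which is nondecreasing and $1$-Lipschitz. For $u,u'\in[0,1]$, this gives
\begin{equation}\label{gain}
\begin{gathered}
|\Gamma_i(\theta,u)-\Gamma_i(\theta,u')|\le C\bar\xi_i|u-u'|,\qquad
|\Gamma_i(\theta,u)-\Gamma_i(\theta^*,u)|\le Cu\bar\xi_i|\theta-\theta^*|,\\
u\xi_i\le\Gamma_i(\theta^*,u)\le u(\xi_i+C).
\end{gathered}
\end{equation}

For $\gamma\in(0,1/2]$, put $\omega_i=K(-\gamma|V_i|/(2h))$, with $\omega_i=0$ if $h=0$. Suppose that $D_i((1+\gamma)\delta)=0$ or $D_i((1-\gamma)\delta)=1$. Then $|V_i+W_i\T\delta|\ge\gamma|V_i|/2$, and $D_i(\delta)$ equals $0$ or $1$, respectively. Together with (A3) and (A5), this shows that
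\begin{equation}\label{sand}
D_i((1-\gamma)\delta)-\omega_i\le u_i(\delta)\le D_i((1+\gamma)\delta)+\omega_i,\qquad
\E\sum_i\bar\xi_i\omega_i\le Cnh/\gamma .
\end{equation}

\medskip\noindent{\it Step 4: the rate.} By \eqref{gain} and \eqref{sand}, $H(0)\ge-O_\P(nh)$ and
\begin{align*}
H(\delta)\le{}&\sum_i\xi_iD_i(\delta)+C|\hat\theta-\theta^*|\sum_i\bar\xi_iD_i(\delta)\\
&+C\sum_i\bar\xi_i\{D_i((1+\gamma)\delta)-D_i((1-\gamma)\delta)+\omega_i\}.
\end{align*}
For large $n$ and $\delta\in\Theta_\eta-\eta^*$, it follows from \eqref{curv}, (A1) and (A4) that
\[
\E\xi D(\delta)=-\E\{\Lambda(\sigma Z\T\beta^*)D(\delta)\}\le-c\|\delta\| .
\]
By (A3), $\E\bar\xi\{D((1+\gamma)\delta)-D((1-\gamma)\delta)\}\le C\gamma\|\delta\|$. Steps 1 and 2 now give
\[
-O_\P(nh)\le H(\hat\delta)\le-(c-C\gamma)n\|\hat\delta\|+o_\P(R+n\|\hat\delta\|).
\]
Fixing $\gamma$ with $C\gamma<c/2$ completes the proof.\qed

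\section{Proofs of Theorem \ref{thm3} and Corollary \ref{cor}}

We show that some plane outside a ball of radius proportional to $R_r/n$ has smaller loss than every plane inside it.

\medskip\noindent{\it Step 1: the limit for fixed $r$.} Consider the points
\[
(v_i,w_i,b_i,\eps_i)=(n|V_i|,\ \sigma_iW_i,\ \sigma_iZ_i\T\beta^*,\ \eps_i).
\]
On each region $\{v\le t|w|\}$, their intensity converges in $L_1$, by (A3), (A6) and dominated convergence. On that region, the point process thus converges in total variation to a Poisson process with intensity $dv\otimes Q$, $v>0$, where
\[
\int F\,dQ=\sum_{\sigma=\pm1}\E\{f(0\mid X,Z,W)\,F(\sigma W,\sigma Z\T\beta^*,\eps)\}.
\]
Give each limiting point the mark $\xi=b\eps-b^2/2$. Say that $\delta$ {\it captures} the point if $v\le w\T\delta$. Let $S^+(\delta)$ and $S^-(\delta)$ be the sums of the positive and negative parts of the captured marks. For fixed $\delta$,
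\begin{equation}\label{first}
\E\sum|\xi|\one(v\le|w\T\delta|)\le C\|\delta\| .
\end{equation}
We also use the following elementary fact:
\begin{equation}\label{merge}
\text{a point captured by $\delta_1$ is captured by $2(\delta_1+\delta_2)$ unless $v\le2|w\T\delta_2|$.}
\end{equation}

For $T>0$, let $M(\rho)$ be the maximum over $\|\delta\|\le\rho$ of the sum of those captured marks that lie in $(0,T]$. Put $\mu(\rho)=\E M(\rho)$. Let $\rho_0=C_1R_r$, where $C_1\ge\max(1,2/c_0)$ is a sufficiently large constant.

\medskip\noindent{\it Step 2: a large gain is available.} We show that $T=T_r$ can be chosen so that, as $r\to\infty$,
\begin{equation}\label{large}
\mu(\rho_0)/\rho_0\to\infty,\qquad T=O(\mu(\rho_0)).
\end{equation}
By (A1), $\P(|Z\T\beta^*|\ge c_1\mid W)\ge c_1$ for some $c_1>0$. Call a point {\it good} if $|b|\ge c_1$, $b\eps>0$ and $|\eps|\ge C_0|\beta^*|$. Good points satisfy $\xi\asymp|\eps|$. One of the two signs $\sigma$ makes $b\eps$ positive. So for $F\ge0$ even in $w$, (A6) gives
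\begin{equation}\label{good}
\int_{\rm good}F(w,|\eps|)\,dQ\ge c\,\E\{F(W,|\eps|)\one(|\eps|\ge C_0|\beta^*|)\}.
\end{equation}

{\it Case (i).} For large $r$ we have $N_a>r$, so $N_a=k\Delta_k^{1/(a-1)}$ for some $k$. Define $t$ by $t^a=R_r\Delta_k/k$. Then
\[
kt/R_r=(N_a/R_r)^{1-1/a}\to\infty ,
\]
and $t\to\infty$ because $k\le R_r$. For a suitable constant $C_2$, $\P(t<|\eps|\le C_2t)\ge ct^{-a}$. Take the good points with $|\eps|$ in this range, together with an independent copy reflected by $w\mapsto-w$. By \eqref{good}, their joint intensity is at least $ct^{-a}$ times that in Lemma~\ref{lem3}.

Reflection does not change the law of the maximal number captured. Rescaling $v$ shows that multiplying the intensity by a constant is equivalent to multiplying the radius by it. With $T=Ct$ and $C_1$ large, Lemma~\ref{lem3}(ii) gives
\[
\mu(\rho_0)\ge ct\,\E G(ct^{-a}\rho_0)\ge ct\,\E G(k/\Delta_k)\ge ckt .
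\]
This proves \eqref{large}.

{\it Cases (ii) and (iii).} Let $(s,s')=(1,\infty)$ and $(2,2)$, respectively. By \eqref{factor} and \eqref{lewis}, we may assume that $\|\delta\|\le|\delta|_s$ and $\E|W|_{s'}=r^{1/s}$. Choose $z(w)$ with $|z(w)|_s=1$ and $w\T z(w)=|w|_{s'}$. Take $T=Cr$ and put
\[
m=\int_{{\rm good},\,|\eps|\le r}|\eps|^{1+1/s}|w|_{s'}\,dQ .
\]
By \eqref{good} and the infinite moment, $m/r^{1/s}\to\infty$.

Fix $A\ge16$ and let $\lambda=Ar/m$. Select the good points with $|\eps|\le r$ and $v\le\lambda|\eps|^{1/s}|w|_{s'}$. The sum of $|\eps|$ over selected points has mean $Ar$ and variance at most $Ar^2$. It is therefore at least $Ar/2$ with probability at least $3/4$. Define
\[
\delta_0=2\lambda\Big\{\sum_{\rm selected}|\eps|^{1/s}z(w)-\E\sum_{\rm selected}|\eps|^{1/s}z(w)\Big\}.
\]
The triangle inequality for $s=1$, and the variance formula for $s=2$, give $\E\|\delta_0\|\le4\lambda(Ar)^{1/s}=o(r)$.

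A selected point contributes at least $2v$ to its own value of $w\T\delta_0$. It is thus captured unless $v\le|w\T\delta_0^-|$, where $\delta_0^-$ is computed without that point. By the Mecke formula and \eqref{first}, the uncaptured selected marks have expected sum at most $C\E\|\delta_0\|=o(r)$. Hence $\liminf\mu(r)/r\ge cA$. Since $A$ is arbitrary and $\rho_0\asymp r$, \eqref{large} follows.

\medskip\noindent{\it Step 3: a larger gain is available farther away.} Take two independent copies of the process, with maximizers $\delta_1,\delta_2$ for $M(\rho)$. Use $2(\delta_1+\delta_2)$ on their union. By \eqref{first}, \eqref{merge} and independence, the expected sum of the marks lost is at most $C\rho$. The union at radius $4\rho$ is equivalent to one copy at radius $8\rho$. Thus
\begin{equation}\label{double}
\mu(8\rho)\ge2\mu(\rho)-C\rho .
\end{equation}
Iteration gives $\mu(8^j\rho_0)\ge2^j\mu(\rho_0)-C8^j\rho_0$. Let $j\to\infty$ so slowly that $4^j\rho_0=o(\mu(\rho_0))$, and put $\rho=8^j\rho_0$. By \eqref{large}, $\mu(\rho)/(\rho+T)\to\infty$.

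Deleting a point lowers $M$ by at most its mark, and only if a given maximizer captures it. The Poincar\'e inequality and the Mecke formula therefore give $\mathrm{Var}\,M\le T\,\E M$ at every radius. Together with \eqref{double}, this yields
\[
M(8\rho)-M(\rho)\ge\{1-o_\P(1)\}\mu(\rho).
\]

Let $\delta'$ attain $M(8\rho)$. Let $\delta''$ maximize, over $\|\delta\|\le\rho$, the sum of the captured marks that exceed $T$, and call that maximum $M''$. Then $\max_{\|\delta\|\le\rho}S^+(\delta)\le M(\rho)+M''$. Put $\tilde\delta=2(\delta'+\delta'')$, so that $\|\tilde\delta\|\le18\rho$.

The points with marks in $(-\infty,0]$, $(0,T]$ and $(T,\infty)$ form three independent processes. By \eqref{first} and \eqref{merge}, $S^+(\tilde\delta)\ge M(8\rho)+M''-O_\P(\rho)$ and $S^-(6\tilde\delta)=O_\P(\rho)$. Hence, as $r\to\infty$,
\begin{equation}\label{escape}
\frac1{\rho_0}\Big\{S^+(\tilde\delta)-S^-(6\tilde\delta)-\max_{\|\delta\|\le\rho_0}S^+(\delta)\Big\}\to\infty\quad\text{in probability.}
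\end{equation}

\medskip\noindent{\it Step 4: return to the estimator.} Fix $r$ and let $n\to\infty$. The quantities in \eqref{escape} depend only on the points in a fixed region $\{v\le t|w|\}$. We may couple the sample and the Poisson process to agree there with probability tending to one. Since $\tau\to\infty$, their marks also agree with probability tending to one.

Taking $\gamma=1/2$ in \eqref{sand} gives
\[
\one(v_i\le w_i\T\delta/3)-\omega_i\le u_i(\delta/n)\le D_i(2\delta/n)+\omega_i\le\one(v_i\le2w_i\T\delta)+\omega_i .
\]
In particular, the supremum of $\sum_i\bar\xi_iu_i(\delta/n)$ over any fixed ball is $O_\P(1)$. By \eqref{gain} and Step 2 of Appendix~\ref{app:up}, replacing $\hat\theta$ by $\theta^*$ changes $H(\delta/n)$ by $o_\P(1)$, uniformly on that ball. The last line of \eqref{gain} now gives
\begin{align*}
H(3\tilde\delta/n)&\ge S^+(\tilde\delta)-S^-(6\tilde\delta)-E_n-o_\P(1),\\
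\sup_{\|\delta\|\le\rho_0/2}H(\delta/n)&\le\max_{\|\delta\|\le\rho_0}S^+(\delta)+E_n+o_\P(1),
\end{align*}
where
\[
E_n=C\sum_i\bar\xi_i\omega_i+C\sup_{\|\delta\|\le\rho_0}\sum_iD_i(\delta/n).
\]
By \eqref{sand} and Lemma~\ref{lem1}, $\E E_n\le C(nh+\rho_0+r)\le C\rho_0$. By (A6), $\eta^*+3\tilde\delta/n\in\Theta_\eta$ for large $n$. Markov's inequality and \eqref{escape} therefore give
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\P(n\|\hat\delta\|\le\rho_0/2)=0 .
\]
By (A4), $\err(\hat\eta)\le R_r/n$ implies $n\|\hat\delta\|\le\rho_0/2$. This proves Theorem~\ref{thm3}.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Proposition~\ref{prop1} gives $3/2\le a^*\le2$. Suppose that $\E|\eps|^a<\infty$ with $a>a^*$. If $a\ge2$, apply Theorem~\ref{thm1}. Otherwise, choose $a'<a$ with $N_{a'}=O(r)$ and apply Theorem~\ref{thm2}(i) at $a'$.

If $a<a^*$, then $N_a/r\to\infty$ along a subsequence. Apply Theorem~\ref{thm3}(i) along it with $R_r=\sqrt{rN_a}$, and choose $n\ge r^2$ sufficiently large for each $r$.
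\end{proof}

\end{document}
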